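\documentclass[10pt,a4paper,twoside]{article}
\usepackage{amsmath,amssymb,theorem}

\newenvironment{proof}{\noindent\textbf{Proof\ }}{\hspace*{\fill}$\Box$\medskip}
{\theorembodyfont{\rmfamily}\newtheorem{example}{Example}}
{\theorembodyfont{\rmfamily}\newtheorem{remark}{Remark}}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ath}{\operatorname{artanh}}
\newcommand{\asp}{\alpha_{\mathrm{sp}}}
\newcommand{\mt}{\mu_{\mathrm{tot}}}

\begin{document}

\title{The exact decay rate for the wave equation\\ with a general memory boundary condition}
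\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the wave equation in a smooth bounded domain of $\R^n$, $n\ge2$. Each component of the boundary carries either a Dirichlet condition or a feedback made of a positive friction and a memory term. The memory is given by an arbitrary finite signed measure. We assume that no line has a contact of infinite order with the boundary and that non-periodic billiard rays are dense. We then determine the best exponential decay rate of the energy. When positive, it is the smaller of the spectral gap and of a number computed from the billiard flow and the cluster values at infinity of the Laplace transform of the measure. Consequently, no memory gives a decay faster than the high-frequency rate of the friction alone, and all these feedbacks obey a bound that depends only on the ratio of damped surface to volume. This fails in dimension one. Explicit high-frequency rates are given for delays in a ball.
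\end{abstract}

\section*{Introduction}

Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with $\mathcal C^\infty$ boundary and outward unit normal $\nu$. We write $\partial\Omega=\Gamma_D\cup\Gamma_N$, where $\Gamma_D$ and $\Gamma_N$ are closed and disjoint and $\Gamma_N\neq\varnothing$. We fix a positive function $b\in\mathcal C^\infty(\Gamma_N)$, a constant $\mu_0>0$ and a finite real Borel measure $\mu$ on $(0,\infty)$. This paper is about the speed at which the energy
\[
E(t)=\frac12\int_\Omega |u'(t)|^2+|\nabla u(t)|^2\,dx
\]
decays for the system
\[
(S)\quad\left\{\begin{array}{ll}
u''-\Delta u=0&\text{in }(0,\infty)\times\Omega,\\
u=0&\text{on }(0,\infty)\times\Gamma_D,\\
\partial_\nu u+b\left(\mu_0u'(t)+\int_0^tu'(t-s)\,d\mu(s)\right)=0&\text{on }(0,\infty)\times\Gamma_N,\\
u(0)=u_0,\quad u'(0)=u_1&\text{in }\Omega.
\end{array}\right.
\]
With the convention $\sup\varnothing=0$, the \emph{decay rate} of $(S)$ is
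\[
\alpha_*=\sup\{\alpha>0:\ \exists C,\ E(t)\le Ce^{-2\alpha t}E(0)\text{ for all solutions and all }t\ge0\}.
\]

Boundary memory with a regular kernel is treated for instance in \cite{ACS,PP}, and point or distributed delays in \cite{DLP,NP,NP2}. Cornilleau and Nicaise \cite{CN} brought these cases together by allowing a general measure. For $b=m\cdot\nu$, with $m$ a suitable multiplier field, they proved exponential decay if
\begin{equation}\label{tv}
\mt(\alpha):=\int_0^\infty e^{\alpha s}\,d|\mu|(s)<\mu_0\quad\text{for some }\alpha>0.
\end{equation}
Later work makes use of the \emph{impedance}
\[
Z(z)=\mu_0+\int_0^\infty e^{-zs}\,d\mu(s).
\]
Stahn \cite{St} obtains non-uniform rates for completely monotone kernels. Monteghetti, Haine and Matignon \cite{MHM} prove asymptotic stability for several classes of positive-real impedances. These results give sufficient conditions for decay. They do not give the value of $\alpha_*$, and they leave open how much a well-chosen memory can improve it. In dimension one, delays are known to be able to stabilize \cite{GT}.

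Without memory, the rate is understood. For interior damping, Lebeau \cite{Le} expressed it by the spectral abscissa and the least mean damping along rays. Koch and Tataru \cite{KT} described the essential spectral radius by rays, in a setting that includes boundary damping. See also \cite{BLR} for the geometric control condition, and \cite[Theorem 3]{Ga} for eigenvalue-free strips in strictly convex domains. Memory is in general not a compact perturbation of these problems. A wave that meets the boundary is emitted again at all the times in the support of $\mu$, and these echoes interfere. Our purpose is to compute $\alpha_*$ for every $\mu$.

By a \emph{ray} we mean a unit speed billiard trajectory $t\mapsto(x(t),\xi(t))$, $t\in\R$, whose reflections are all transversal and whose reflection times $t_j$ do not accumulate. Almost every point of $\Omega\times\Sp$ lies on a ray, and the billiard flow preserves the Liouville measure \cite[Chapter 6]{CFS}. We use two geometric hypotheses.
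\begin{itemize}
\item[(H1)] No straight line has a contact of infinite order with $\partial\Omega$.
\item[(H2)] The points lying on non-periodic rays are dense in $\Omega\times\Sp$.
\end{itemize}

\begin{remark}
(H1) holds if $\partial\Omega$ is analytic or has positive principal curvatures. (H2) is a weak form of Ivrii's condition that periodic rays have measure zero, which is conjectured for all smooth Euclidean domains. It is known for strictly convex analytic domains \cite{SV} and for generic domains \cite{PS}. A proof for all smooth planar domains is given in the recent preprint \cite{HHZ}.
\end{remark}

Let $\HH=\{\re\zeta>0\}$, and let $\overline\HH$ be its closure in the Riemann sphere. For $\zeta\in\overline\HH$ and $0<c\le1$, the reflection coefficient is
\[
R_\zeta(x,c)=\frac{c-b(x)\zeta}{c+b(x)\zeta}\quad(x\in\Gamma_N),\qquad R_\zeta(x,c)=-1\quad(x\in\Gamma_D).
\]
Along a ray we write $c_j=|\xi(t_j)\cdot\nu(x(t_j))|$, and we set
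\begin{equation}\label{gamma}
M_T(\zeta)=\sup_{\text{rays}}\prod_{0<t_j\le T}|R_\zeta(x(t_j),c_j)|,\qquad
\gamma(\zeta)=\sup_{T>0}\frac{-\log M_T(\zeta)}{T}.
\end{equation}
Since $M_{T+T'}\le M_TM_{T'}\le 1$, the last supremum is also the limit as $T\to\infty$. For $\re\zeta<0$ we put $M_T(\zeta)=1$ and $\gamma(\zeta)=0$.

Let $\Pi_\alpha=\{\re z>-\alpha\}$. Let $\alpha_Z\in[0,\infty]$ be the supremum of the $\alpha\geq 0$ such that $Z$ extends to a bounded holomorphic function on $\Pi_\alpha$. For $0<\alpha<\alpha_Z$, let $\ZZ(\alpha)$ be the compact set of all limits of $Z(z_k)$ with $\re z_k\ge-\alpha$ and $|z_k|\to\infty$. It contains $\mu_0$. The \emph{high-frequency rate} is
\begin{equation}\label{ainf}
\alpha_\infty=\sup\{\alpha\in(0,\alpha_Z):\ \gamma(\zeta)\ge\alpha\text{ for all }\zeta\in\ZZ(\alpha)\}.
\end{equation}
A point $z\ne0$ of $\overline{\Pi_0}\cup\Pi_{\alpha_Z}$ is an \emph{eigenvalue} if the problem
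\[
z^2v-\Delta v=0\text{ in }\Omega,\qquad v=0\text{ on }\Gamma_D,\qquad\partial_\nu v+bzZ(z)v=0\text{ on }\Gamma_N
\]
has a non-zero solution in $H^1(\Omega)$. The point $0$ counts as an eigenvalue exactly when $\Gamma_D=\varnothing$ and $Z(0)=0$. We let $\asp$ be the infimum of $-\re z$ over all eigenvalues, or $+\infty$ if there is none.

We will show that, under (H1) and (H2), for every finite measure $\mu$,
\begin{equation}\label{main}
\alpha_*=\max\big\{0,\ \min(\asp,\alpha_\infty)\big\}.
\end{equation}
No sign, smallness, regularity or moment condition is imposed on $\mu$. In particular, the continuation of $Z$ to the left of the imaginary axis is not assumed: it is forced by the decay. Under (H2) we deduce that
\begin{equation}\label{limit}
\alpha_*\le\gamma(\mu_0)\le C_n\frac{|\Gamma_N|}{|\Omega|},\qquad C_2=1,\quad C_3=0.5998\ldots,
\end{equation}
whatever $b$, $\mu_0$ and $\mu$ are. Thus memory can move eigenvalues, but it cannot improve the high-frequency rate of the friction alone. Unlike \cite{CN}, we need no multiplier field. On the other hand, we do not treat $\mathcal C^2$ boundaries, coefficients $b$ that vanish, or parts $\Gamma_D$, $\Gamma_N$ that touch.

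For $\mu=0$, formula \eqref{main} is essentially due to Koch and Tataru \cite{KT}, and we claim nothing new in that case. Our lower bound for $\alpha_*$ uses phase-space multipliers, in the tradition of \cite{MRS,KT}. We prove it in full because we need it uniformly for complex impedances and with boundary data. The upper bound has to exclude every favourable interference between echoes. This is done by Steklov eigenfunctions, which rule out poles of $Z$, then by a gap lemma obtained from Gaussian beams, and finally by the maximum principle.

Section \ref{s1} constructs the multipliers. Section \ref{s2} defines the solutions and translates decay into resolvent bounds. Section \ref{s3} proves \eqref{main} and \eqref{limit}, and Section \ref{s4} is devoted to examples.

Functions are complex-valued. We write $\|\cdot\|$ and $\|\cdot\|_\Gamma$ for $L^2$ norms on $\Omega$ and on $\Gamma_N$. The notation $A\lesssim B$ stands for $A\le CB$, with $C$ independent of the functions, rays and frequencies under consideration. The normal $\nu$ is extended to a smooth compactly supported field on $\R^n$.

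\section{First results on rays}\label{s1}

\begin{lemma}\label{cont}
The function $M_T$ is continuous on $\overline\HH$ and equals $1$ on the boundary of $\HH$. In particular, $\gamma$ is lower semicontinuous. If $\gamma$ is positive at one point of $\HH$, then it is positive on $\HH$.
\end{lemma}

\begin{proof}
Along a ray, $\nu(x(t))\cdot\xi(t)$ is bounded, has a bounded derivative between reflections, and jumps by $-2c_j$ at $t_j$. Hence $\sum_{0<t_j\le T}c_j\lesssim1+T$. Moreover $|R_\zeta|\le1$ and
\[
|R_\zeta(x,c)-R_{\zeta'}(x,c)|\le\frac{2c\,|\zeta-\zeta'|}{(\min b)\re\zeta\,\re\zeta'},
\]
so $M_T$ is locally Lipschitz in $\HH$. Each product in \eqref{gamma} is continuous on $\overline\HH$ and equals $1$ on the boundary. Since $M_T\le1$, this gives continuity at boundary points.

For fixed $\zeta\in\HH$ and $x\in\Gamma_N$, the quantity $1-|R_\zeta|^2=4cb\re\zeta/|c+b\zeta|^2$ lies between two positive multiples of $c$. So $M_T(\zeta)<1$ if and only if the sum of the $c_j$ over the reflections on $\Gamma_N$ during $(0,T]$ has a positive lower bound over all rays. This condition does not depend on $\zeta$.
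\end{proof}

To handle rays that are almost tangent to the boundary, we replace each reflection by a continuous motion of the velocity. Put
\[
X_0=\overline\Omega\times\Sp,\qquad X_1=\partial\Omega\times\{|\xi|\le1\}.
\]
A \emph{generalized ray} is a Lipschitz curve $[0,s_1]\ni s\mapsto(x,\xi)\in X_0\cup X_1$ such that, almost everywhere,
\begin{equation}\label{gen}
\frac{dx}{ds}=\theta\xi,\qquad\frac{d\xi}{ds}=-(1-\theta)\nu(x),
\end{equation}
where $\theta(s)\in[0,1]$, $\theta=0$ when the curve is outside $X_0$, and $\theta=1$ when it is outside $X_1$. The physical time is $t=\int_0^s\theta$. A ray gives a solution of \eqref{gen} if, at each reflection, we insert the segment of length $2c_j$ that joins the incident velocity to the reflected one. We call the result a \emph{completed ray}.

The next lemma is a version of the uniqueness theorem of Melrose and Sj\"ostrand \cite{MS}. The argument at tangent points is adapted from \cite[Section 24.3]{Ho}.

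\begin{lemma}\label{unique}
Assume (H1). A generalized ray is determined by its initial point. It is a uniform limit of pieces of completed rays, with weak-$*$ convergence of the functions $\theta$.
\end{lemma}

\begin{proof}
It is enough to prove uniqueness for small $s$. If $x(0)\in\Omega$, then $\theta=1$ for small $s$. If $|\xi(0)|<1$, then $\theta=0$. Now let $x(0)\in\partial\Omega$ and $|\xi(0)|=1$. If $\xi\cdot\nu>0$ at $s=0$, the constraint $x\in\overline\Omega$ forces $\theta=0$. If $\xi\cdot\nu<0$, the constraint $|\xi|\le1$ forces $\theta=1$.

There remains the case $\xi\cdot\nu=0$. Then $t(s)>0$ for $s>0$, since otherwise $|\xi|$ would exceed $1$. We use the normal coordinates $(d,y)$, where $d$ is the distance to $\partial\Omega$ and $y\in\partial\Omega$. In the dual coordinates $(\delta,\eta)$ we have $|\xi|^2=\delta^2+p(d,Y)$, with $Y=(y,\eta)$. Let $H_p$ be the Hamilton field of $p$ in the variables $Y$, and let $k=\frac12\partial_dp(d,Y)$. By \eqref{gen}, $d$ and $Y$ are Lipschitz functions of $t$, and
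\[
\dot Y=\tfrac12H_p(d,Y),\qquad|\dot d|=e:=\sqrt{1-p(d,Y)},\qquad\ddot d=-k+\lambda .
\]
Here $\lambda\ge0$ is the image of $(1-\theta)ds$ under $s\mapsto t$. It is carried by $\{d=0\}$.

Let $Y_0$ solve $\dot Y_0=\frac12H_p(0,Y_0)$ with $Y_0(0)=Y(0)$. This is a geodesic of $\partial\Omega$, with normal curvature $k_0=\frac12\partial_dp(0,Y_0)$. If $k_0$ were flat at $0$, the geodesic would agree with its tangent line to infinite order. So (H1) gives $k_0(t)=at^j+O(t^{j+1})$ with $a\ne0$ and $j\ge0$.

Since $\frac{d}{dt}e^2=-2k\dot d$ and $e(0)=0$, we have $e\le\int_0^t|k|$. We also have $|Y-Y_0|\lesssim\int_0^td$, and hence $|k-k_0|\lesssim\int_0^te$. Gronwall's lemma gives
\[
e=O(t^{j+1}),\quad d=O(t^{j+2}),\quad k-k_0=O(t^{j+2}),\quad\dot k-\dot k_0=O(t^{j+1}).
\]
If $a<0$, then $\ddot d\ge-k>0$ for small $t>0$. So $d>0$, $\lambda=0$, and the curve is a straight line. If $a>0$, put $W=\frac12e^2+kd\ge0$. For small $t>0$,
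\[
\dot W=\dot k\,d\le(j/t+C)\,W .
\]
Thus $t^{-j}\exp(-Ct)W$ is non-increasing. It tends to $0$ as $t\to0$, because $W=O(t^{2j+2})$. Hence $W=0$, $d=0$, $Y=Y_0$ and $\lambda=k_0\,dt$. In both cases the curve and its parameter $s=t+\lambda([0,t])$ are determined.

The points of completed rays are dense in $X_0\cup X_1$. Take pieces of completed rays whose initial points tend to that of the given curve. A subsequence converges uniformly, with weak-$*$ convergence of $\theta$. Equation \eqref{gen} and the conditions $\theta\operatorname{dist}(\cdot,X_0)=(1-\theta)\operatorname{dist}(\cdot,X_1)=0$ pass to the limit. By uniqueness, the limit is the given curve.
\end{proof}

Fix $\zeta\in\HH$. Put $q=1/(b\zeta)$ on $\Gamma_N$ and $q=0$ on $\Gamma_D$, so that $|R_\zeta|=|1-cq|/|1+cq|$. On $X_1$ define
\[
c=\sqrt{1-|\xi|^2+(\xi\cdot\nu)^2},\qquad\ell=-\frac1{2c}\log|R_\zeta(x,c)|,
\]
with $\ell=\re q$ where $c=0$. The function $\ell:X_1\to[0,\infty]$ is continuous. It is constant on each reflection segment, and its integral over that segment is $-\log|R_\zeta|$.

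\begin{proposition}\label{mult}
Assume (H1), and let $0<\alpha<\gamma(\zeta)$. There is a real polynomial $f(x,\xi)$ such that
\[
\xi\cdot\nabla_xf>\alpha\ \text{ on }X_0,\qquad\nu\cdot\nabla_\xi f<\ell\ \text{ on }X_1.
\]
\end{proposition}

\begin{proof}
We argue by duality with invariant measures, as in \cite{Su}. Choose $\alpha'>\alpha$ and $T$ with $M_T(\zeta)\le e^{-\alpha'T}$. Choose $c_0>0$ such that $\ell$ is bounded on $\{c\le c_0\}$. Let $\Lambda$ exceed both this bound and $\alpha'T/(2c_0)$, and put $\tilde\ell=\min(\ell,\Lambda)$.

Along any ray, the reflections in a time interval $(t,t+T]$ satisfy $\sum2c_j\tilde\ell\ge\alpha'T$. Indeed, either the truncation affects none of them, or a single term is already that large. It follows that
\begin{equation}\label{loss}
\int_0^{s_1}(1-\theta)\tilde\ell\,ds\ge\alpha'\Big(\int_0^{s_1}\theta\,ds-T\Big)
\end{equation}
on every piece of a completed ray. By Lemma \ref{unique}, this holds on every generalized ray.

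Suppose that $f$ does not exist. In $\mathcal C(X_0)\times\mathcal C(X_1)$, the subspace of pairs $(\xi\cdot\nabla_xf,-\nu\cdot\nabla_\xi f)$ then misses the open convex set $\{\varphi_0>\alpha,\ \varphi_1>-\tilde\ell\}$. The Hahn--Banach theorem gives non-negative measures $\rho_i$ on $X_i$, of total mass $1$, such that
\begin{equation}\label{HB}
\int\xi\cdot\nabla_xf\,d\rho_0=\int\nu\cdot\nabla_\xi f\,d\rho_1,\qquad\int\tilde\ell\,d\rho_1\le\alpha\rho_0(X_0).
\end{equation}
The identity holds for all polynomials $f$, hence for all $f\in\mathcal C^1(\R^{2n})$.

Let $\rho=\rho_0+\rho_1$. Choose $\theta=d\rho_0/d\rho$ equal to $0$ outside $X_0$ and to $1$ on $X_0\setminus X_1$. The field $\mathcal V=(\theta\xi,-(1-\theta)\nu)$ satisfies $\dv(\mathcal V\rho)=0$. We use the superposition principle \cite[Theorem 8.2.1]{AGS}: if $\mathcal V$ is a bounded Borel field and $\rho$ is a probability measure with $\dv(\mathcal V\rho)=0$, then for each $s_1$ there is a probability measure on the integral curves of $\mathcal V$ over $[0,s_1]$ whose marginal at every $s$ is $\rho$.

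Almost all of these curves stay in the closed set $X_0\cup X_1$, so they are generalized rays. Averaging \eqref{loss} and letting $s_1\to\infty$, we get $\int\tilde\ell\,d\rho_1\ge\alpha'\rho_0(X_0)$. With \eqref{HB}, this gives $\rho_0=0$. The choice $f=\nu(x)\cdot\xi$ in \eqref{HB} then gives $\rho_1=0$, a contradiction.
\end{proof}

\begin{remark}
For $f=m(x)\cdot\xi$, the two inequalities ask that the symmetric part of $\nabla m$ exceed $\alpha$ and that $m\cdot\nu<\ell$, where $\ell=0$ on $\Gamma_D$. Multiplier fields such as those of \cite{CN} thus correspond to functions $f$ that are linear in $\xi$.
\end{remark}

\section{Well-posedness}\label{s2}

\subsection{The stationary and the evolution problems}

Let $V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_D\}$, and let $\mathcal H=\nabla V\times L^2(\Omega)$ carry the $L^2$ norm. The state is $U=(w,v)=(\nabla u,u')$, so that $E=\frac12\|U\|^2$. Let
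\[
\D=\{(w,v)\in\mathcal H:\ v\in V,\ \dv w\in L^2(\Omega),\ w\cdot\nu|_{\Gamma_N}\in L^2(\Gamma_N)\},
\]
with its natural norm. For $z,\zeta\in\mathbb C$ and $U\in\D$ put
\[
\A U=(\nabla v,\dv w),\quad B_\zeta U=(w\cdot\nu+b\zeta v)|_{\Gamma_N},\quad L(z,\zeta)U=((z-\A)U,B_\zeta U).
\]
By the Lax--Milgram lemma, $L(z,\zeta):\D\to\mathcal H\times L^2(\Gamma_N)$ is invertible for real $z,\zeta>0$. If $w=\nabla\varphi$ with $\varphi\in V$, then $\|w\|^2=-(\dv w,\varphi)+(w\cdot\nu,\varphi)_\Gamma$. With Rellich's theorem, this shows that the inclusion $\D\subset\mathcal H$ is compact. The trace $V\to L^2(\Gamma_N)$ is compact too. Hence $L(z,\zeta)$ is always Fredholm of index $0$. The eigenvalues defined in the introduction are exactly the points where $L(z,Z(z))$ is not invertible.

If $L(z,\zeta)U=(F,g)$ with $F=(F_1,F_2)$, Green's formula gives
\begin{equation}\label{green}
\bar z\|w\|^2+z\|v\|^2+\zeta\int_{\Gamma_N}b|v|^2=(w,F_1)+(F_2,v)+(g,v)_\Gamma.
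\end{equation}
For $g\in L^2(\Gamma_N)$, let $\varphi\in V$ solve $\varphi-\Delta\varphi=0$ with $\partial_\nu\varphi=g$ on $\Gamma_N$. Then $Jg=(\nabla\varphi,0)\in\D$ satisfies $B_\zeta Jg=g$ for every $\zeta$.

The restriction of $\A$ to $\ker B_{\mu_0}$ is maximal dissipative. Using the lift $J$, we can therefore solve $U'=\A U$, $B_{\mu_0}U=g$, $U(0)=U_0$ for $U_0\in\ker B_{\mu_0}$ and $g\in\mathcal C_c^\infty((0,\infty);L^2(\Gamma_N))$. The solution satisfies
\begin{equation}\label{energy}
\frac d{dt}\|U\|^2+C^{-1}\|v\|_\Gamma^2\le C\|g\|_\Gamma^2.
\end{equation}
By density, each $U_0\in\mathcal H$ and $g\in L^2_{\rm loc}([0,\infty);L^2(\Gamma_N))$ define a solution $U\in\mathcal C([0,\infty);\mathcal H)$. It has a trace $v|_{\Gamma_N}$ in the same space as $g$, and \eqref{energy} holds in integrated form. A \emph{solution of $(S)$} is such a function with $g=-b\,\mu*v|_{\Gamma_N}$.

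\begin{proposition}
For each $U_0\in\mathcal H$, $(S)$ has a unique solution. For $\re z$ large, its Laplace transform satisfies $L(z,Z(z))\widehat U(z)=(U_0,0)$.
\end{proposition}

\begin{proof}
By \eqref{energy}, the map $g\mapsto v|_{\Gamma_N}$ is Lipschitz in $L^2(e^{-2\sigma t}dt)$, uniformly for $\sigma\ge0$. Convolution with $\mu$ has norm at most $\int e^{-\sigma s}d|\mu|(s)$ in that space, and this tends to $0$ as $\sigma\to\infty$. So the equation for $g$ is a contraction for large $\sigma$, on $[0,\infty)$ and on every $[0,T]$. The relation $L(z,\mu_0)\widehat U=(U_0,\hat g)$, and the fact that the trace commutes with the Laplace transform, extend by density from regular data. Finally, $\hat g=-b(Z-\mu_0)\hat v|_{\Gamma_N}$.
\end{proof}

\subsection{Decay and resolvent bounds}

Part (a) below is the usual Plancherel argument of Gearhart--Pr\"uss type \cite{Pr}. Part (b) uses $n\ge2$.

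\begin{proposition}\label{freq}
Let $\alpha>0$.
\begin{itemize}
\item[(a)] Suppose that $Z$ is bounded and holomorphic on $\Pi_\alpha$ and that, with a constant $K$ independent of $z\in\Pi_\alpha$ and with $\zeta=Z(z)$,
\begin{equation}\label{res}
\|U\|+\|v\|_\Gamma\le K\|L(z,\zeta)U\|\qquad(U\in\D).
\end{equation}
Then $\alpha_*\ge\alpha$.
\item[(b)] If $\alpha<\alpha_*$, then $Z$ extends holomorphically to $\Pi_\alpha$ and $L(z,Z(z))$ is invertible there. Moreover, with a constant $K$ independent of $z\in\Pi_\alpha$ and with $\zeta=Z(z)$,
\begin{equation}\label{res0}
\|U\|\le K\|(z-\A)U\|\qquad(U\in\ker B_\zeta).
\end{equation}
\end{itemize}
\end{proposition}

\begin{proof}
(a) The operator $L(z,Z(z))$ is injective, so it has a holomorphic inverse on $\Pi_\alpha$. Let $U^0=(w^0,v^0)$ be the solution with initial value $U_0$ and $g=0$. Let $\chi\in\mathcal C_c^\infty([0,1))$ satisfy $\chi(0)=1$. For $\re z$ large,
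\[
L(z,Z(z))\big(\widehat U-\widehat{\chi U^0}\big)=-\big(\widehat{\chi'U^0},\ b(Z-\mu_0)\widehat{\chi v^0}|_{\Gamma_N}\big).
\]
By \eqref{energy}, the right-hand side has norm $\lesssim\|U_0\|$ in the Hardy space of exponent $2$ on $\Pi_\alpha$. By \eqref{res}, so do $\widehat U$ and $\hat v|_{\Gamma_N}$, and hence $\hat g$. The Paley--Wiener theorem gives
\[
\int_0^\infty e^{2\alpha t}\big(\|U\|^2+\|g\|_\Gamma^2\big)dt\lesssim\|U_0\|^2.
\]
Multiplying \eqref{energy} by $e^{2\alpha t}$ and integrating, we find $e^{2\alpha t}\|U(t)\|^2\lesssim\|U_0\|^2$.

(b) The formula $\mathcal R(z)U_0=\widehat U(z)$ defines a bounded holomorphic family of operators on $\mathcal H$, for $z\in\Pi_\alpha$. Write $\mathcal R(z)F=(w(z),v(z))$. By analytic continuation, $(z-\A)\mathcal R(z)F=F$ in the sense of distributions. So $v(z)$ is holomorphic with values in $V$, and $w(z)\cdot\nu$ is holomorphic with values in $H^{-1/2}(\Gamma_N)$. For $\re z$ large,
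\begin{equation}\label{bc}
w(z)\cdot\nu+bZ(z)v(z)=0\quad\text{on }\Gamma_N .
\end{equation}
For large real $z$ we have $Z(z)>0$, so the range of $\mathcal R(z)$ is all of $\ker B_{Z(z)}$. Thanks to $J$, this kernel contains elements with any prescribed $v\in V$. We can therefore choose $F$ and $\varphi\in\mathcal C^\infty(\Gamma_N)$ with $(bv(z),\varphi)_\Gamma\not\equiv0$. Testing \eqref{bc} against $\varphi$ shows that $Z$ extends meromorphically to $\Pi_\alpha$.

Away from the poles, \eqref{bc} then holds for every $F$, that is, $L(z,Z(z))\mathcal R(z)F=(F,0)$. Since $B_\zeta$ is onto, $L(z,Z(z))$ is onto, hence invertible. This gives \eqref{res0} away from the poles.

Suppose that $z_0$ is a pole. Then $z_0\ne0$, as $Z$ is bounded on $\Pi_0$. Since $n\ge2$, the Steklov problem
\[
\varphi_k\in V,\qquad\Delta\varphi_k=0,\qquad\partial_\nu\varphi_k=\sigma_kb\varphi_k\ \text{ on }\Gamma_N
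\]
has eigenvalues $\sigma_k\to+\infty$, and we may take the gradients $\nabla\varphi_k$ orthonormal. Then $\|\varphi_k\|_\Gamma\to0$, so $\varphi_k\to0$ weakly in $H^1(\Omega)$ and strongly in $L^2(\Omega)$. As $zZ(z)$ has a pole at $z_0$, there are $z_k\to z_0$ with $z_kZ(z_k)=-\sigma_k$. The element $U_k=(\nabla\varphi_k,z_k\varphi_k)$ lies in $\ker B_{Z(z_k)}$ and has norm at least $1$. But $(z_k-\A)U_k=(0,z_k^2\varphi_k)\to0$, which contradicts \eqref{res0}.
\end{proof}

\section{The rate of stabilization}\label{s3}

\begin{theorem}\label{th}
Let $n\ge2$, let $\Omega$, $\Gamma_D$, $\Gamma_N$, $b$ and $\mu_0$ be as in the introduction, and let $\mu$ be any finite real Borel measure on $(0,\infty)$.
\begin{itemize}
\item[(a)] Under (H1), $\alpha_*\ge\min(\asp,\alpha_\infty)$. Moreover, for $0<\alpha<\alpha_\infty$, only finitely many eigenvalues satisfy $\re z\ge-\alpha$.
\item[(b)] Under (H2), if $\alpha_*>0$, then $\alpha_*\le\min(\asp,\alpha_\infty)$.
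\end{itemize}
In particular, formula \eqref{main} holds under (H1) and (H2).
\end{theorem}

We often use the symmetries $Z(\bar z)=\overline{Z(z)}$ and $M_T(\bar\zeta)=M_T(\zeta)$ to reduce to $\im z<0$. We then write
\[
z=-\beta-i/h,\qquad h>0 .
\]
For semiclassical operators and measures we refer to \cite[Chapters 4, 5 and 14]{Zw}.

\subsection{The lower bound}

We need a Rellich identity for multipliers that depend on $\xi$. Identities of this kind go back to \cite{GL,Mi}; see \cite{GLS} for impedance conditions. Near $\partial\Omega$ we now use the coordinates $(r,y)$, where $r=-\operatorname{dist}(x,\partial\Omega)$ in $\Omega$. The dual coordinates are $(\xi_r,\eta)$, and $|\xi|^2=\xi_r^2+p(r,y,\eta)$ with $p(0,y,\eta)=|\eta|^2$.

\begin{lemma}\label{rellich}
Let $\beta\in\R$ and $q\in\mathcal C^\infty(\partial\Omega)$. Along a sequence $h\to0$, let $v=v_h\in H^2(\Omega)$ satisfy $\|v\|=1$, $\|h\nabla v\|\lesssim1$ and
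\[
(-h^2\Delta-1+2ih\beta)v=o(h)\quad\text{in }L^2(\Omega).
\]
Suppose that $N=-ih\partial_\nu v$ is bounded in $L^2(\partial\Omega)$ and that $v=qN+o(1)$ there. Then there are a probability measure $\rho$ on $X_0$ and a finite measure $\rho_\partial\ge0$ on $T^*\partial\Omega$ such that
\begin{equation}\label{transport}
\int(\xi\cdot\nabla_xG+2\beta G)\,d\rho=\int\Big(G_0\re q+\frac{1+(1-|\eta|^2)|q|^2}{2}\,G_1\Big)d\rho_\partial .
\end{equation}
This holds whenever $G$ is real and smooth on $X_0$, the functions $G_j(r,y,\eta)$ are real, smooth and compactly supported in $\eta$, and $G=G_0+G_1\xi_r$ on $X_0$ near $\partial\Omega$.
\end{lemma}

\begin{proof}
Let $\underline v$ be the extension of $v$ by zero. After extraction, $\underline v$ and $N$ have semiclassical measures $\rho$ and $\rho_\partial$. Green's formula and the trace inequality $\|\varphi\|_{L^2(\partial\Omega)}\lesssim h^{-1/2}\|\varphi\|_{H^1_h}$ give
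\[
(h^2\Delta+1)\underline v=O(h^{1/2})\ \text{in }H_h^{-2}(\R^n),\qquad h\nabla\underline v-\underline{h\nabla v}=O(h^{1/2})\ \text{in }H_h^{-1}(\R^n).
\]
Hence $\underline v=\psi(hD)\underline v+o(1)$ in $L^2$ for any $\psi\in\mathcal C_c^\infty$ equal to $1$ near $\Sp$. So $\rho$ is a probability measure on $X_0$. If $G$ vanishes near $\partial\Omega$, the left-hand side of \eqref{transport} is zero by the usual commutator identity. By a partition of unity we may thus assume that $G$, $G_0$ and $G_1$ are supported in a thin collar $-\varepsilon<r\le0$.

Write $dx=\jmath\,dr\,d\sigma(y)$. Put $Y=\jmath^{1/2}v$ and $P=-ih\partial_rY$, viewed as functions of $r$ with values in $L^2(\partial\Omega)$. Then $P(0)=N+O(h)$ and
\begin{equation}\label{syst}
\partial_rY=\frac ihP,\qquad\partial_rP=\frac ihQY+2\beta Y+o(1)\quad\text{in }L^2,
\end{equation}
where $Q(r)$ is a self-adjoint operator on $\partial\Omega$ with principal symbol $1-p$.

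Let $T(r)$ be a tangential operator with a compactly supported symbol $\tau$. We claim that
\begin{equation}\label{quad}
\int(TY,Y)\,dr\to\int\tau\,d\rho,\quad\int(TP,Y)\,dr\to\int\tau\xi_r\,d\rho,\quad\int(TP,P)\,dr\to\int\tau\xi_r^2\,d\rho .
\end{equation}
For the first two limits, insert $\psi(hD)$ in the second factor. Its composition with a tangential operator is an ordinary semiclassical operator, bounded from $L^2$ to $H^1_h$. We may then replace $\underline P$ by $-ih\partial_r\underline Y$ and use the definition of $\rho$. For the third limit, an integration by parts in $r$ gives $\int(TP,P)dr=\int(TQY,Y)dr+O(h)$, because the traces are bounded. It remains to note that $1-p=\xi_r^2$ on $X_0$.

Let $T_j(r)$ be self-adjoint quantizations of $G_j$. Put $\Sigma=\frac12(T_1Q+QT_1)$, $C_j=\frac i{2h}[T_j,Q]+2\beta T_j$ and
\[
\mathcal F(r)=\re(T_0P,Y)+\tfrac12(T_1P,P)+\tfrac12(\Sigma Y,Y).
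\]
Since $Y(0)=qN+o(1)$, the number $\mathcal F(0)$ tends to the right-hand side of \eqref{transport}. By \eqref{syst}, up to a term that tends to $0$ in $L^1(-\varepsilon,0)$,
\[
\partial_r\mathcal F=\re((\partial_rT_0)P,Y)+(C_0Y,Y)+\re(C_1Y,P)+\tfrac12((\partial_rT_1)P,P)+\tfrac12((\partial_r\Sigma)Y,Y).
\]
The principal symbol of $C_j$ is $\frac12\{p,G_j\}+2\beta G_j$, and that of $\Sigma$ is $(1-p)G_1$. By \eqref{quad}, $\int\partial_r\mathcal F\,dr$ tends to the integral against $\rho$ of
\[
\Big(\xi_r\partial_r-\tfrac12(\partial_rp)\partial_{\xi_r}+\tfrac12\{p,\cdot\}+2\beta\Big)(G_0+G_1\xi_r).
\]
The vector field in this expression is $\xi\cdot\nabla_x$, which proves \eqref{transport}.
\end{proof}

\begin{proposition}\label{high}
Assume (H1). Let $\alpha>0$, and let $\mathcal K\subset\HH$ be a compact set on which $\gamma>\alpha$. Then \eqref{res} holds, with a uniform constant, for $\zeta\in\mathcal K$, $\re z\ge-\alpha$ and $|z|$ large.
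\end{proposition}

\begin{proof}
For $\re z\ge1$, the real part of \eqref{green} suffices. Let $-\alpha\le\re z\le1$ and $L(z,\zeta)U=(F,g)$. The real part and then the imaginary part of \eqref{green} give
\[
\|v\|_\Gamma^2+|\im z|\,\big|\|w\|^2-\|v\|^2\big|\lesssim\|U\|^2+\|F\|^2+\|g\|_\Gamma^2 .
\]
For $|\im z|$ large, it follows that
\begin{equation}\label{red}
\|U\|+\|v\|_\Gamma\lesssim\|v\|+\|F\|+\|g\|_\Gamma .
\end{equation}
It remains to show that $\|v\|\lesssim\|F\|+\|g\|_\Gamma$.

\emph{Step 1: $F_1=0$ and $v\in H^2(\Omega)$.} Suppose that the estimate fails. After conjugation if necessary, there is a sequence with $h\to0$, $\|v\|=1$, $F_2\to0$ and $g\to0$. We may assume that $-\re z$ tends to some $\beta\le\alpha$, and that the impedances tend to some $\zeta\in\HH$ with $\gamma(\zeta)>\alpha$. Let $q$ and $\ell$ be attached to this $\zeta$ as in Section \ref{s1}.

Here $w=\nabla v/z$, so \eqref{red} bounds $\|h\nabla v\|$ and $\|v\|_\Gamma$. The equations become
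\[
(-h^2\Delta-1+2ih\beta)v=o(h)\ \text{ in }\Omega,\qquad-ih\partial_\nu v=b\zeta v+o(1)\ \text{ on }\Gamma_N .
\]
The classical Rellich identity, with a field equal to $\nu$ on $\Gamma_D$ and to $0$ near $\Gamma_N$, gives
\[
\int_{\Gamma_D}|h\partial_\nu v|^2\lesssim\|h\nabla v\|^2+\|v\|^2+\|(h^2\Delta+1)v\|\,\|\nabla v\|\lesssim1 .
\]
So Lemma \ref{rellich} applies.

First take $G_0$ and $G_1$ supported in $\{p>1\}$, so that $G=0$. Since $\re q>0$ on $\Gamma_N$ and $q=0$ on $\Gamma_D$, identity \eqref{transport} shows that $\rho_\partial$ is carried by $\{|\eta|\le1\}$.

Next take $G=e^{-2f}$, with $f$ given by Proposition \ref{mult}. This function is entire in $\xi_r$. We obtain $G_0$ and $G_1$ by separating its even and odd parts, replacing $\xi_r^2$ by $1-p$, and cutting off in $\{p>2\}$. The left-hand side of \eqref{transport} is
\[
2\int(\beta-\xi\cdot\nabla_xf)\,G\,d\rho<0 .
\]
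For $|\eta|<1$, put $c=\sqrt{1-|\eta|^2}$ and $G_\pm=G(y,\eta\pm c\nu)=G_0\pm cG_1$. The integrand on the right-hand side equals
\[
\frac{|1+cq|^2G_+-|1-cq|^2G_-}{4c}.
\]
Integrating $\nu\cdot\nabla_\xi f<\ell$ along the reflection segment gives $G_+\ge|R_\zeta|^2G_-$. So this integrand is non-negative for $|\eta|<1$, and for $|\eta|=1$ by continuity. This is a contradiction.

\emph{Step 2: general data.} If $F_1=0$ and $g$ is smooth, then $v\in H^2(\Omega)$ by elliptic regularity. By Step 1, $L(z,\zeta)$ is therefore injective, hence invertible. By density, \eqref{res} holds whenever $F_1=0$. For general $(F,g)$, let $\tilde U=(\tilde w,\tilde v)$ solve $L(z,\zeta)\tilde U=((0,\bar v),0)$. Then $\|\tilde U\|+\|\tilde v\|_\Gamma\lesssim\|v\|$, and Green's formula gives
\[
\|v\|^2=\int_\Omega(F_2\tilde v-F_1\cdot\tilde w)+\int_{\Gamma_N}g\tilde v\lesssim(\|F\|+\|g\|_\Gamma)\|v\| .
\]
\end{proof}

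\begin{proof}\textbf{of Theorem \ref{th}(a).}
Let $0<\alpha<\alpha_\infty$. The sets $\ZZ(\alpha)$ increase with $\alpha$, so $\gamma>\alpha$ on $\ZZ(\alpha)$. By Lemma \ref{cont}, this remains true on a compact neighbourhood $\mathcal K\subset\HH$ of $\ZZ(\alpha)$. For $\re z\ge-\alpha$ and $|z|$ large we have $Z(z)\in\mathcal K$, so Proposition \ref{high} gives \eqref{res} with $\zeta=Z(z)$. By the analytic Fredholm theorem, there are only finitely many eigenvalues in $\overline{\Pi_\alpha}$.

If moreover $\alpha<\asp$, there is none, and \eqref{res} extends by continuity to the remaining compact part of $\overline{\Pi_\alpha}$. Proposition \ref{freq}(a) then gives $\alpha_*\ge\alpha$.
\end{proof}

\subsection{The upper bound}

At this stage we do not know that decay makes $Z$ bounded to the left of the imaginary axis, or that it makes $\re Z$ positive there. The next two lemmas are therefore stated on all of $\overline\HH$, including $\zeta=\infty$.

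\begin{lemma}\label{beam}
Assume (H2). Suppose that \eqref{res0} holds, with a fixed $K$, along a sequence $(z_k,\zeta_k)$ such that
\[
|\im z_k|\to\infty,\qquad-\re z_k\to\beta\in\R,\qquad\re\zeta_k\ge0,\qquad\zeta_k\to\zeta\in\overline\HH .
\]
Given a ray, put $a(t)=e^{\beta t}\prod_{0<t_j\le t}|R_\zeta(x(t_j),c_j)|$. Then
\begin{equation}\label{hardy}
\int_0^\infty\chi^2a^2\,dt\le4K^2\int_0^\infty(\chi')^2a^2\,dt
\end{equation}
for every real Lipschitz function $\chi$ with compact support and $\chi(0)=0$.
\end{lemma}

\begin{proof}
By density we may take $\chi\in\mathcal C_c^\infty(0,\infty)$. On a bounded time interval with interior endpoints, the times, points and angles of reflection depend continuously on the initial point. By (H2) we may therefore assume that the ray is not periodic. By density again, we may assume that $\chi$ is constant near each reflection time. We may also assume $\im z_k<0$, and we write $z=z_k$ and $h=1/|\im z_k|$.

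We use the reflected Gaussian beams of Ralston \cite{Ra}. Put $t_0=0$, and consider the finitely many segments $x([t_j,t_{j+1}])$, $j\geq 0$, up to the end of the support of $\chi$. Below, $\equiv$ means equality to a fixed large order, either along a segment or, for functions on $\partial\Omega$, at a reflection point. The construction of \cite{Ra} provides smooth phases $\phi_j$ near the segments such that
\[
\phi_j(x(t))=t,\quad\nabla\phi_j(x(t))=\xi(t),\quad\nabla\phi_j\cdot\nabla\phi_j\equiv1,\quad\phi_j|_{\partial\Omega}\equiv\phi_{j-1}|_{\partial\Omega}\ \text{ at }x(t_j),
\]
and such that the Hessian $\mathcal Q_j(t)$ of $\im\phi_j$ is positive definite on $\xi(t)^\perp$. On $\partial\Omega$ near $x(t_j)$ we have $\tilde c:=\partial_\nu\phi_{j-1}\equiv-\partial_\nu\phi_j$, and $\tilde c(x(t_j))=c_j$.

The amplitudes $A_j=\sum_{l=0}^4z^{-l}A_{j,l}$, with $A_{j,-1}=0$, are required to satisfy
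\[
(2\nabla\phi_j\cdot\nabla+\Delta\phi_j)A_{j,l}\equiv\Delta A_{j,l-1}.
\]
These are linear differential equations for their Taylor coefficients along the segment. We fix a solution on the first segment with $A_{0,0}\ne0$. At a reflection on $\Gamma_D$, we prescribe $A_{j,l}\equiv-A_{j-1,l}$ on the boundary. At a reflection on $\Gamma_N$, we prescribe
\[
(\tilde c+b\zeta_k)A_{j,l}\equiv(\tilde c-b\zeta_k)A_{j-1,l}-\partial_\nu(A_{j-1,l-1}+A_{j,l-1}).
\]
Since $\re\zeta_k\ge0$, we have $|\tilde c+b\zeta_k|\gtrsim1+|\zeta_k|$ near $x(t_j)$. So the amplitudes can be chosen to depend continuously on $\zeta_k\in\overline\HH$, with all their derivatives. We cut them off to thin tubes around the segments, prolonged slightly outside $\overline\Omega$. We regard $\chi$ as a function of the abscissa $t$ along each tube, and set
\[
v=h^{-(n-1)/4}\sum_j\chi A_je^{-z\phi_j}.
\]
A factor that vanishes to order $M$ on the segment gains $h^{M/2}$. Hence
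\begin{equation}\label{quasi}
z^{-1}(z^2-\Delta)v=2h^{-(n-1)/4}\sum_j\chi'A_je^{-z\phi_j}+o(1)\quad\text{in }L^2(\Omega).
\end{equation}

In the norm of $H^{3/2}$, the trace of $v$ on $\Gamma_D$ is $O(h^2)$, and the error $\partial_\nu v+zb\zeta_kv$ on $\Gamma_N$ is $O((1+|\zeta_k|)h^2)$. We remove these errors by adding to $v$ a function of size $O(h^2)$ in $H^2(\Omega)$. On $\Gamma_N$, we correct only the normal derivative if $|\zeta_k|\le1$, and only the trace if $|\zeta_k|>1$. This preserves \eqref{quasi}. Now $U=(\nabla v/z,v)\in\ker B_{\zeta_k}$, and \eqref{res0} gives
\begin{equation}\label{test}
\|v\|\le K\|z^{-1}(z^2-\Delta)v\|.
\end{equation}

The semiclassical measure of $h^{-(n-1)/4}A_je^{-z\phi_j}$ in $\Omega$ is $m_je^{2\beta t}dt$, carried by the curve $(x(t),\xi(t))$, $t_j<t<t_{j+1}$. Here
\[
m_j=\pi^{(n-1)/2}\,\lim_k|A_{j,0}(x(t))|^2\,(\det\mathcal Q_j(t))^{-1/2},
\]
which does not depend on $t$, by the transport equation. No mass concentrates on $\partial\Omega$, by transversality. At $t_j$, the Hessians of $\im\phi_{j-1}$ and $\im\phi_j$ agree on the tangent plane of $\partial\Omega$. The projections of this plane onto the two planes $\xi(t_j\pm0)^\perp$ both have Jacobian $c_j$. So the two determinants are equal, and $m_j=|R_\zeta(x(t_j),c_j)|^2m_{j-1}$.

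Since the ray is not periodic, these curves in phase space are disjoint for different $j$. The measures are thus mutually singular, and the scalar products between different beams tend to $0$. The squares of the two sides of \eqref{test} therefore tend to $m_0\int\chi^2a^2$ and $4K^2m_0\int(\chi')^2a^2$.
\end{proof}

The following gap lemma uses an argument of Datko \cite{Da}.

\begin{lemma}\label{gap}
Given $\alpha,K>0$, there is $T>0$ such that, in the situation of Lemma \ref{beam} with $0\le\beta\le\alpha$, one has $e^{\beta T}M_T(\zeta)\ne1$.
\end{lemma}

\begin{proof}
Put $C_0=4K^2e^{2\alpha}$ and $T=3+4e^{2\alpha}C_0^2$. Suppose that $e^{\beta T}M_T(\zeta)=1$. By submultiplicativity, $a$ is then bounded on $[0,\infty)$ for every ray.

In \eqref{hardy}, take $\chi$ piecewise affine, equal to $0$ at $0$, to $1$ on $[1,t_*]$ and to $0$ on $[2t_*,\infty)$. Letting $t_*\to\infty$ gives $\int_1^\infty a^2\le C_0$. The same inequality for the ray shifted by $s\geq 0$ gives
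\[
\int_{s+1}^\infty a^2\,dt\le C_0\,a(s)^2 .
\]
Since $a(T)\le e^\alpha a(t)$ for $T-1\le t\le T$, we get $a(T)^2\le e^{2\alpha}C_0a(s)^2$ for $s\le T-2$. Integration over $1\le s\le T-2$ yields $(T-3)a(T)^2\le e^{2\alpha}C_0^2$. So $a(T)\le\frac12$ for every ray. This means that $e^{\beta T}M_T(\zeta)\le\frac12$, a contradiction.
\end{proof}

\begin{proof}\textbf{of Theorem \ref{th}(b).}
Let $0<\alpha<\alpha_*$. We apply Proposition \ref{freq}(b) with a slightly larger exponent. It shows that $Z$ is holomorphic near $\overline{\Pi_\alpha}$, that \eqref{res0} holds there with some $K$, and that $\asp\ge\alpha$. We have to prove that $\alpha_\infty\ge\alpha$. Let $T$ be given by Lemma \ref{gap}.

\emph{Step 1: the imaginary axis.} If $\re Z(i\omega)$ vanished for arbitrarily large $|\omega|$, we would obtain a limit $(\beta,\zeta)$ with $\beta=0$ and $M_T(\zeta)=1$. Lemma \ref{gap} forbids this. So the even function $\re Z(i\omega)$ has a constant sign for large $|\omega|$. The sign is positive, because
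\[
\frac1\Lambda\int_0^\Lambda\re Z(i\omega)\,d\omega=\mu_0+\int_0^\infty\frac{\sin\Lambda s}{\Lambda s}\,d\mu(s)\longrightarrow\mu_0\qquad(\Lambda\to\infty).
\]

\emph{Step 2: the strip.} By Lemma \ref{cont}, the function
\[
\Phi(z)=e^{-T\re z}M_T(Z(z))
\]
is continuous on $\{-\alpha\le\re z\le0\}$. If $\Phi(z)=1$ and $|\im z|$ is large, then $\re Z(z)>0$. This follows from Step 1 when $\re z=0$, and from $M_T(Z(z))<1$ when $\re z<0$. By Lemma \ref{gap} and the compactness of $\overline\HH$, no sequence of such points tends to infinity.

So $\Phi\ne1$ on the two half-strips $|\im z|\ge\omega_0$, for some $\omega_0$. Each of them is connected, and $\Phi\le1$ on the imaginary axis. Hence $\Phi<1$ on both, that is,
\begin{equation}\label{strip}
M_T(Z(z))<e^{T\re z}\le 1\qquad(-\alpha\le\re z\le0,\ |\im z|\ge\omega_0).
\end{equation}
In particular, $\re Z>0$ on these half-strips.

\emph{Step 3: boundedness of $Z$.} By Step 2, $\re Z$ is bounded below on $\overline{\Pi_\alpha}$. Also, $Z$ is bounded on $\overline{\Pi_0}$. The Borel--Carath\'eodory inequality, on the discs of radius $\alpha$ centred on the imaginary axis, shows that $Z$ is bounded on $\Pi_{\alpha'}$ for all $\alpha'<\alpha$. So $\alpha_Z\ge\alpha$. As $\alpha<\alpha_*$ was arbitrary, $\alpha_Z\ge\alpha_*>\alpha$.

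\emph{Step 4: the cluster set.} By Montel's theorem, every sequence of translates $Z(\cdot+i\omega_k)$ with $|\omega_k|\to\infty$ has a subsequence that converges locally uniformly on $\Pi_{\alpha_Z}$. Each limit $Z_\infty$ is bounded on $\overline{\Pi_\alpha}$ and tends to $\mu_0$ as $\re z\to+\infty$. Moreover,
\begin{equation}\label{cluster}
\ZZ(\alpha)=\{\mu_0\}\cup\bigcup_{Z_\infty}Z_\infty(\overline{\Pi_\alpha}).
\end{equation}
On the line $\re z=-\alpha$, Step 2 gives $\re Z_\infty\ge0$ and $M_T(Z_\infty)\le e^{-\alpha T}$. By the maximum principle for bounded functions in a half-plane, $\re Z_\infty\ge0$ on $\overline{\Pi_\alpha}$. For each ray, the function
\[
z\mapsto\prod_{0<t_j\le T}R_{Z_\infty(z)}(x(t_j),c_j)
\]
is therefore bounded and holomorphic there. Its modulus is at most $e^{-\alpha T}$ on the boundary line, hence on the whole half-plane. By \eqref{cluster} and the continuity of $M_T$ at $\mu_0$, we get $M_T\le e^{-\alpha T}$ on $\ZZ(\alpha)$. Thus $\gamma\ge\alpha$ on $\ZZ(\alpha)$, and $\alpha_\infty\ge\alpha$.
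\end{proof}

\subsection{Consequences}

Let $\varkappa=1.1996\ldots$ be the positive root of $\varkappa\tanh\varkappa=1$, and put
\[
I_n(a)=\int_{\eta\in\R^{n-1},\,|\eta|<1}\log\left|\frac{\sqrt{1-|\eta|^2}+a}{\sqrt{1-|\eta|^2}-a}\right|d\eta,\qquad C_n=\sup_{a>0}\frac{I_n(a)}{|\Sp|}.
\]

\begin{corollary}\label{speed}
Assume (H2). For every $b$, $\mu_0$ and $\mu$ as in Theorem \ref{th},
\[
\alpha_*\le\alpha_\infty\le\gamma(\mu_0)\le\frac1{|\Sp|\,|\Omega|}\int_{\Gamma_N}I_n(b\mu_0)\,d\sigma\le C_n\frac{|\Gamma_N|}{|\Omega|}.
\]
The constant $C_n$ is finite, with $C_2=1$ and $C_3=\varkappa/2$.
\end{corollary}

\begin{proof}
The first inequality is Theorem \ref{th}(b), and the second holds because $\mu_0\in\ZZ(\alpha)$. The number $-\log M_T(\mu_0)$ is at most the Liouville average of $-\sum_{0<t_j\le T}\log|R_{\mu_0}|$. The flux of the normalized Liouville measure through the boundary is $d\eta\,d\sigma/(|\Sp||\Omega|)$ per unit time. This gives the third inequality; it is the averaging behind the Sabine--Eyring formula of room acoustics.

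The function $I_n$ decreases for $a\ge1$. For $0<a<1$,
\begin{align*}
I_2(a)&=-\int_{-\pi}^{\pi}\cos\vartheta\,\log|\cos\vartheta-a|\,d\vartheta=2\pi a,\\
I_3(a)&=2\pi\int_0^1c\log\Big|\frac{c+a}{c-a}\Big|\,dc=2\pi\big(a+(1-a^2)\ath a\big).
\end{align*}
The last function is largest when $a\ath a=1$, where it equals $2\pi\varkappa$. Polar coordinates give $I_n\lesssim I_3$ for $n\ge3$.
\end{proof}

\begin{corollary}
Assume (H1) and (H2). Then $\alpha_*>0$ if and only if the following four conditions hold:
\begin{itemize}
\item[(i)] the system with $\mu=0$ is exponentially stable;
\item[(ii)] $\alpha_Z>0$;
\item[(iii)] $\liminf_{\omega\to\infty}\re Z(i\omega)>0$;
\item[(iv)] no eigenvalue satisfies $\re z\ge0$.
\end{itemize}
\end{corollary}

\begin{proof}
We first prove this with (i) replaced by $\gamma(\mu_0)>0$. If $\alpha_*>0$, then $\asp>0$ and $\alpha_\infty>0$. So, for small $\alpha$, the set $\ZZ(\alpha)$ is a compact subset of $\HH$ on which $\gamma>0$. This gives the four conditions.

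Conversely, let $\delta>0$ be the lower limit in (iii). By the maximum principle, every limit $Z_\infty$ of translates satisfies $\re Z_\infty\ge\delta$ on $\overline{\Pi_0}$. By (ii) and Cauchy's estimates, $\re Z_\infty\ge\delta/2$ on $\overline{\Pi_\alpha}$ for some small $\alpha>0$ independent of $Z_\infty$. So $\ZZ(\alpha)\subset\HH$ by \eqref{cluster}. By Lemma \ref{cont}, $\gamma$ has a positive minimum on this set, and therefore $\alpha_\infty>0$. The finiteness statement in Theorem \ref{th}(a) and (iv) give $\asp>0$. Hence $\alpha_*>0$.

When $\mu=0$, conditions (ii) and (iii) are trivial, and (iv) follows from the real part of \eqref{green} and unique continuation. So (i) is equivalent to $\gamma(\mu_0)>0$.
\end{proof}

\begin{remark}
Both bounds in \eqref{limit} fail for $n=1$. Take $\Omega=(0,1)$, $\Gamma_D=\{0\}$, $b=1$ and $\mu_0\ne1$, so that $\gamma(\mu_0)<\infty$. Given $k\ge1$, define $\varepsilon_k>-1$ by $(1+\varepsilon_k)^k=2/(1+\mu_0)$, and put $P(X)=(1+\mu_0)(1+\varepsilon_kX)^k$. Since $P(1)=2$, the function
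\[
Z=\frac{P(X)-1-X}{1-X},\qquad X=e^{-2z},
\]
is a polynomial in $X$ with constant term $\mu_0$. It describes finitely many delays. Write $u=\varphi(t+x)-\varphi(t-x)$. For large $t$ the boundary condition reads $P(X)\varphi'=0$, where $X$ acts as the delay by $2$. Hence $\alpha_*\ge\frac12\log(1/|\varepsilon_k|)$, which tends to infinity with $k$.
\end{remark}

\section{Examples}\label{s4}

In this section (H1) and (H2) are assumed.

\begin{example}
Let $d\mu=k(s)\,ds$, with $k$ integrable and compactly supported. Then $\alpha_Z=\infty$, and $\ZZ(\alpha)=\{\mu_0\}$ by the Riemann--Lebesgue lemma. So $\alpha_\infty=\gamma(\mu_0)$, whatever the size and the sign of $k$. Such a memory acts on the decay rate only through $\asp$. For $k(s)=k_0e^{-as}$, with $a>0$ and $k_0\ne0$, one finds in the same way $\alpha_\infty=\min(a,\gamma(\mu_0))$.
\end{example}

\begin{example}\label{delays}
For any $\mu$, the set $\ZZ(\alpha)$ lies in the closed disc of centre $\mu_0$ and radius $\mt(\alpha)$, the quantity in \eqref{tv}. Let
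\[
\mu=\sum_{j=1}^k\mu_j\delta_{\tau_j},
\]
where the delays $\tau_j$ are linearly independent over $\mathbb Q$. This includes every single delay. By Kronecker's theorem, $\ZZ(\alpha)$ contains the circle of centre $\mu_0$ and radius $\sum|\mu_j|e^{-\sigma\tau_j}$ for every $\sigma\ge-\alpha$. It is therefore the whole disc, and
\[
\alpha_\infty=\sup\Big\{\alpha>0:\ \min_{|\zeta-\mu_0|\le\mt(\alpha)}\gamma(\zeta)\ge\alpha\Big\}.
\]
In particular, for these measures every $\alpha\in(0,\alpha_*)$ satisfies $\mt(\alpha)<\mu_0$. So the exponents allowed by the condition of Cornilleau and Nicaise bound the true rate from above.
\end{example}

\begin{example}
Let $\Omega$ be the unit ball, with $\Gamma_N=\partial\Omega$ and $b=1$. Both (H1) and (H2) hold. Along a ray the cosine $c$ is constant and the chords have length $2c$. Hence, for $\zeta\in\HH$,
\[
\gamma(\zeta)=\inf_{0<c\le1}\frac1{2c}\log\Big|\frac{c+\zeta}{c-\zeta}\Big| .
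\]
For real $\zeta$, this function of $c$ increases from $1/\zeta$ on $c<\zeta$. If $\zeta<1$, it decreases to $\ath\zeta$ on $c>\zeta$. So, for real $\zeta$ and $\alpha>0$,
\[
\gamma(\zeta)\ge\alpha\iff\tanh\alpha\le\zeta\le1/\alpha .
\]
By Corollary \ref{speed}, \emph{every} choice of $\mu_0$ and $\mu$ satisfies
\[
\alpha_*\le\varkappa=1.1996\ldots,
\]
in every dimension $n\ge2$. The value $\alpha_\infty=\varkappa$ is reached for $\mu_0=1/\varkappa$ and any compactly supported integrable kernel.

The set $\{\gamma\ge\alpha\}$ is an intersection of closed discs centred on the real axis. It therefore contains a disc centred on that axis exactly when it contains its real diameter. For the delays of Example \ref{delays}, we obtain
\[
\alpha_\infty=\sup\Big\{\alpha>0:\ \sum_{j=1}^k|\mu_j|e^{\alpha\tau_j}\le\min\Big(\mu_0-\tanh\alpha,\ \frac1\alpha-\mu_0\Big)\Big\}.
\]
The first term in the minimum comes from the diameters of the ball, and the second from the rays that glide along its boundary.
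\end{example}

\end{document}
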